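\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ralg}{\mathbb R_{\mathrm{alg}}}
\newcommand{\Vor}{\operatorname{logVor}_{\mathcal M}}
\newcommand{\Crit}{\operatorname{Crit}}

\title{Transcendental logarithmic Voronoi branches in the triangle\\ have finitely many algebraic points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algebraic points on logarithmic Voronoi boundaries of models defined over the algebraic numbers. For every model in the probability triangle, and for every irreducible curve in a simplex of any dimension, the positive algebraic data with more than one maximum likelihood estimate lie on finitely many rational hyperplanes. In the triangle, a transcendental boundary branch of the cell at a positive point therefore contains only finitely many algebraic points, of all degrees together. The main step shows that a nondegenerate surface in an algebraic torus is transverse to all algebraic subgroups outside a proper subvariety.
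\end{abstract}

\section{Introduction}

The data vectors that share a maximum likelihood estimate $p$ form the logarithmic Voronoi cell at $p$, and two cells meet where two estimates tie. Observed data are counts, so the empirical distributions that occur in practice are rational. We ask when a rational, or more generally algebraic, data vector can lie on the boundary of a cell.

For Euclidean distance, a curved boundary can carry many such points. Voronoi cells of varieties are semialgebraic \cite{crsw}, and the boundary between a rational point and a rational line is a parabola on which rational points are dense. We will see that the likelihood behaves differently.

Alexandr and Heaton \cite{ah} introduced logarithmic Voronoi cells and asked whether their boundaries are algebraic. Alexandr \cite{alexandr} gave two kinds of negative answer. One cell of a union of two lines has an endpoint with a transcendental coordinate, and one cell of a cuspidal cubic has a boundary branch that lies on no algebraic curve. The first property is arithmetic and the second is geometric, and in general the second says little about the first. The transcendental curve $\alpha\log\alpha=\beta\log\beta$, $\alpha>\beta$, looks much like a likelihood tie, yet it contains the classical rational points
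\begin{equation}\label{eq:euler}
\alpha=\Bigl(\frac{k}{k+1}\Bigr)^{k},\qquad \beta=\Bigl(\frac{k}{k+1}\Bigr)^{k+1},\qquad k=1,2,\ldots.
\end{equation}
The general counting theorems \cite{pw,bnz} therefore cannot give finiteness. Their bounds grow with the height of the points counted.

A likelihood tie has one more feature: both estimates are critical points. This turns our question into one about tangencies between a subvariety of a torus and algebraic subgroups. March\'e and Maurin \cite{mm} proved finiteness of such tangencies for plane curves, and Ballini, Capuano and Ottolini \cite{bco} treat curves in tori of any dimension. Amoroso, Sombra and Zannier \cite{asz} treat hyperplanes tangent to one-parameter subgroups. When both estimates move, their ratio sweeps out a surface, which these results do not cover in general. Recent work on the Zilber--Pink conjecture, such as \cite{zp}, concerns intersections of excess dimension. The new intersections that we must control have the expected dimension, and we do not use that work.

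\subsection*{Main results}

All models are defined over the algebraic numbers. Suppose that $\M$ is any model in the triangle $\Delta_2$, or an irreducible curve in any simplex. We show that the positive algebraic data with more than one estimate lie on finitely many rational hyperplanes (Theorem~\ref{thm:ties}). Thus there is a finite list of nonzero integer linear forms, independent of the sample size, such that positive counts have a unique estimate whenever none of these forms vanishes.

We then consider the cell at a positive point $p$. Suppose that the cell lies in an affine plane defined over $\Q$. The model and the simplex may have any dimension. Then each transcendental boundary branch has only finitely many algebraic points (Theorem~\ref{thm:boundary}). So in this setting geometric transcendence forces arithmetic transcendence, up to finitely many exceptions, and an example shows that exceptions occur. For a curve in any simplex, the algebraic boundary points are not Zariski dense in the affine span of the cell, provided that the curve is irreducible or $p$ is algebraic. For a curve in the triangle, the algebraic endpoints of all cells at smooth positive points lie in a finite union of points and rational lines (Theorem~\ref{thm:endpoints}).

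The proofs rest on Baker's theorem and on a tangency theorem for nondegenerate surfaces in tori (Theorem~\ref{thm:tangency}). For the latter we combine Habegger's height bound \cite{habegger} with the strategy of Pila and Zannier \cite{pz}, which compares Galois orbits with o-minimal point counts; see also \cite{hp}. We do not compute the exceptional sets.

\section{Preliminaries}

Write $\Delta_{n-1}\subset\R^n$ for the probability simplex and $\Delta_{n-1}^\circ$ for its positive part. Quotients and logarithms of vectors are taken coordinatewise. A point is \textit{algebraic} if all its coordinates are, and $\Ralg$ is the field of real algebraic numbers. A linear subspace is \textit{rational} if it is spanned by vectors in $\Q^n$. A \textit{rational line} in $\Delta_2$ is cut out by a rational subspace of dimension two.

A \textit{model} is a compact semialgebraic set $\M\subseteq\Delta_{n-1}$, defined over $\Ralg$, whose positive part $\M^\circ$ is nonempty. This includes algebraic models and mixture models. We call $\M$ an \textit{irreducible curve} if the complex Zariski closure of $\M^\circ$ is one. The log-likelihood is $\ell_u(p)=u\cdot\log p$, with $0\log0=0$. For positive $p$ we use this notation for all $u\in\R^n$. An \textit{estimate} of $u\in\Delta_{n-1}$ is a maximizer of $\ell_u$ on $\M$. Estimates of positive data are positive. The \textit{logarithmic Voronoi cell} is the convex set
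$$
\Vor(p)=\{u\in\Delta_{n-1}: p\text{ is an estimate of }u\},
$$
and its boundary $\partial\Vor(p)$ is taken in its affine span. The cell contains $p$, by Gibbs' inequality
\begin{equation}\label{eq:gibbs}
\ell_p(p)>\ell_p(q)\qquad\text{for all }q\in\Delta_{n-1}\setminus\{p\}.
\end{equation}
A \textit{branch} of the boundary of a two-dimensional cell is the image of a real-analytic map from an open interval into that boundary. As in \cite{alexandr}, it is \textit{transcendental} if it lies on no algebraic curve.

For $x\in(\C^*)^n$ and $b\in\Z^n$, put $x^b=x_1^{b_1}\cdots x_n^{b_n}$ and $|b|=\max_i|b_i|$. The \textit{relation lattices} of a point $x$ and of a subvariety $S\subseteq(\C^*)^n$ are
$$
\Lambda(x)=\{b\in\Z^n:x^b=1\},\qquad \Lambda(S)=\bigcap_{x\in S}\Lambda(x).
$$
A subscript $\R$ or $\C$ denotes the span of a lattice. At a smooth point $x$, the \textit{log-normal space} is
$$
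\log N_xS=\Bigl\{u\in\C^n:\sum_i u_i\xi_i/x_i=0\text{ for all }\xi\in T_xS\Bigr\}.
$$
We write $h$ for the absolute logarithmic Weil height. By Northcott's theorem, there are finitely many points of bounded degree and bounded height.

A \textit{Nash} manifold or map is one that is real-analytic and semialgebraic. A semialgebraic set defined over $\Ralg$ is a finite disjoint union of connected Nash manifolds defined over $\Ralg$, and algebraic points are dense in each of them \cite{bcr}. The word \textit{definable} refers to the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{dm}. In a definable family, the number of connected components of the members is bounded.

\section{The tangency locus}

We begin with the number theory. Let $S\subseteq(\C^*)^n$ be an irreducible variety defined over $\overline\Q$. A smooth algebraic point $x\in S$ is a \textit{tangency} if
$$
\Lambda(x)_\C\cap\log N_xS\neq0.
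$$
This says that some algebraic subgroup through $x$ is not transverse to $S$ at $x$. A surface $S$ is \textit{nondegenerate} if the monomials $y^{b_1}$ and $y^{b_2}$ are algebraically independent on $S$ for all linearly independent $b_1,b_2\in\Z^n$.

\begin{theorem}\label{thm:tangency}
If $S$ is a curve with $\Lambda(S)=0$, or a nondegenerate surface, then the tangencies are not Zariski dense in $S$.
\end{theorem}

The case of curves is known from \cite{maurin,mm,bco}, and is included because the proof covers it at no extra cost. A curve in a surface $S$ is \textit{anomalous} if it is irreducible and two monomials with linearly independent exponents are constant on it. The proof needs the following published results.

\begin{theorem}[Maurin; Bombieri--Masser--Zannier; Habegger]\label{thm:heights}
\leavevmode
\begin{enumerate}
\item[(a)] A curve $S$ with $\Lambda(S)=0$ has finitely many algebraic points $x$ with $\operatorname{rank}\Lambda(x)\geq2$ \cite{maurin}.
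\item[(b)] A nondegenerate surface $S$ has finitely many anomalous curves \cite{bmz07}. Among the algebraic points $x\in S$ outside these curves, those with $\operatorname{rank}\Lambda(x)\geq2$ have bounded height, and those with $\operatorname{rank}\Lambda(x)\geq3$ are finite in number \cite{habegger,bmz08}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Masser \cite{masser}, with Dobrowolski's bound \cite{dobrowolski}]\label{thm:masser}
There are $c,\kappa\geq1$, depending only on $n$, with the following property. If $x\in(\overline\Q^*)^n$ has degree $D$ over $\Q$, then $\Lambda(x)$ is generated by vectors $b$ with $|b|\leq c\,D^\kappa(1+h(x))^\kappa$.
\end{theorem}

\begin{theorem}[Pila--Wilkie \cite{pw}]\label{thm:pw}
For a definable family of sets and $\varepsilon>0$, there is a constant $c$ such that each member containing no infinite connected semialgebraic set has at most $cH^\varepsilon$ integer points of norm at most $H$, for all $H\geq1$.
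\end{theorem}

\begin{theorem}[Ax \cite{ax}]\label{thm:ax}
If analytic germs $f_1,f_2$ in one variable are linearly independent over $\Q$ modulo constants, then $\C(f_1,f_2,e^{f_1},e^{f_2})$ has transcendence degree at least three over $\C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tangency}]
We construct a dense Zariski open set $S^*\subseteq S$, and show that it contains finitely many tangencies by treating each rank of $\Lambda(x)$ in turn. We may assume $\dim S<n$, as otherwise there are no tangencies. Implied constants depend only on $S$.

\medskip
\noindent\textit{The open set.}
Let $S^{\mathrm{sm}}$ be the smooth locus. For $b\in\C^n$, put
$$
\Crit(b)=\{y\in S^{\mathrm{sm}}:b\in\log N_yS\}.
$$
For integral $b$ this is the critical locus of $y^b$. If $S$ is a curve, take $S^*=S^{\mathrm{sm}}$.

Now let $S$ be a nondegenerate surface. For $b_1,b_2\in\C^n$, let $E(b_1,b_2)$ be the set of $y\in S^{\mathrm{sm}}$ at which $b_1,b_2$ are linearly dependent modulo $\log N_yS$. That space is spanned by the vectors $(y_i\,\partial f/\partial y_i)_i$, where $f$ runs over generators of the ideal of $S$. So $E(b_1,b_2)$ is cut out in $S^{\mathrm{sm}}$ by minors whose degrees in $y$ are bounded. If $b_1,b_2$ are independent integer vectors, then $E(b_1,b_2)$ is the critical locus of the dominant map $(y^{b_1},y^{b_2})$, and has dimension at most one. By B\'ezout's theorem, each irreducible curve $Y$ in it has degree at most a constant $\delta$.

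A monomial $y^a$ is constant on such a curve $Y$ if and only if $a$ is orthogonal to the vector $(\operatorname{ord}_Py_1,\ldots,\operatorname{ord}_Py_n)$ for every point $P$ of the smooth projective model of $Y$. These orders are at most $\delta$ in absolute value. By Cramer's rule there is a constant $B$ such that, if some nontrivial monomial is constant on $Y$, then so is one with $0<|a|\leq B$.

Obtain $S^*$ from $S^{\mathrm{sm}}$ by removing the anomalous curves and the sets $\Crit(a)$ for $a\in\Z^n$ with $0<|a|\leq B$. These are finitely many proper closed subsets. We claim the following.

\begin{quote}
$(*)$ Let $b_1,b_2\in\Z^n$ be independent, and let $Y\subseteq E(b_1,b_2)$ be an irreducible curve meeting $S^*$. Then $y^a$ is nonconstant on $Y$ for every nonzero $a\in\Z b_1+\Z b_2$.
\end{quote}

Suppose that $y^a$ is constant on $Y$. The closure of $Y$ is not anomalous, so the exponents of the monomials constant on $Y$ form a lattice of rank one. Hence $a$ is proportional to an integer vector $a_0$ with $0<|a_0|\leq B$. Choose $a'\in\Z b_1+\Z b_2$ independent of $a$. Then $y^{a'}$ is nonconstant on $Y$, so at a general point $y\in Y$ we have $a\in\log N_yY$ and $a'\notin\log N_yY$. Since $y\in E(b_1,b_2)$, there is $(\lambda,\lambda')\neq0$ with
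$$
\lambda a+\lambda'a'\in\log N_yS\subseteq\log N_yY.
$$
It follows that $\lambda'=0$ and $a\in\log N_yS$. Thus $Y\subseteq\Crit(a_0)$, which is disjoint from $S^*$. This contradiction proves $(*)$.

In both cases, fix a number field $F$ over which $S$ and $S^*$ are defined. A tangency has $\Lambda(x)\neq0$, and by Theorem~\ref{thm:heights} only finitely many algebraic $x\in S^*$ have $\operatorname{rank}\Lambda(x)>\dim S$. It remains to treat rank one, and rank two on a surface.

\medskip
\noindent\textit{Tangencies of rank one.}
As in \cite{mm,asz}, we use the fact that the exponents enter the tangency equations only as coefficients. Let $x\in S^*$ be a tangency with $\Lambda(x)=\Z b$. Then $x\in\Crit(b)$.

The set $\Crit(b)\cap S^*$ is finite. Otherwise it contains an irreducible curve $Y$, and $y^b$ is constant on $Y$. If $S$ is a curve, then $y^b=x^b=1$ on $S$, contrary to $\Lambda(S)=0$. If $S$ is a surface, then $Y\subseteq E(b,b_2)$ for every $b_2$, contrary to $(*)$.

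Fix a coordinate $i$. Consider the pairs $(y_i,w)\in\C\times\C^n$ such that $\Crit(w)\cap S^*$ is finite and contains $y$. They form a constructible set over $F$ with finite fibers over $\C^n$. Write it as a finite union of locally closed sets. On the piece containing $(x_i,b)$, some defining equation does not vanish identically when $w=b$, since the fiber is finite. So $x_i$ is a root of a nonzero polynomial $P(X,b)$, where $P$ comes from a fixed finite subset of $F[X,w]$. The coefficients of $P(X,b)$ have height $O(\log 2|b|)$. Therefore
$$
[\Q(x):\Q]\ll1,\qquad h(x)\ll\log 2|b|.
$$
Theorem~\ref{thm:masser} now gives $|b|\ll(\log2|b|)^\kappa$. This leaves finitely many $b$, and each gives finitely many~$x$.

\medskip
\noindent\textit{Tangencies of rank two.}
Let $S$ be a surface, let $x\in S^*$ be a tangency with $\operatorname{rank}\Lambda(x)=2$, and put $D=[F(x):F]$. The height of $x$ is bounded by Theorem~\ref{thm:heights}, so it suffices to bound $D$. By Theorem~\ref{thm:masser} there are independent $b_1,b_2\in\Lambda(x)$ with $|b_1|,|b_2|\ll D^\kappa$. Tangency means that $x\in E(b_1,b_2)$. Hence all $D$ conjugates of $x$ over $F$ lie in $E(b_1,b_2)\cap S^*$, and they are sent to $(1,1)$ by
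$$
\pi(y)=(y^{b_1},y^{b_2}).
$$

For $y\in(\C^*)^n$, write $y_j=\exp(\rho_j(y)+2\pi i\theta_j(y))$ with $\rho(y)\in\R^n$ and $\theta(y)\in[0,1)^n$. Put
$$
W=\{y\in E(b_1,b_2)\cap S^*:b_1\cdot\rho(y)=b_2\cdot\rho(y)=0\},
$$
and define $\varphi:W\to\R^2$ by $\varphi(y)=(b_1\cdot\theta(y),\,b_2\cdot\theta(y))$. These formulas make sense for all real $b_1,b_2$, so $W$ and $\varphi$ belong to a definable family that depends only on $S$.

For our integer vectors, $\pi(y)=\exp(2\pi i\varphi(y))$ on $W$. The fibers of $\pi$ on $S^*$ are finite, because a curve in a fiber would be anomalous. So the fibers of $\varphi$ are finite, and by o-minimality their size is bounded independently of $b_1,b_2$. The conjugates of $x$ lie in $W$ and have integral images. Thus $\varphi(W)$ contains $\gg D$ integer points of norm $\ll D^\kappa$.

We claim that $\varphi(W)$ contains no infinite connected semialgebraic set. Otherwise it contains a nonconstant Nash arc $k(t)=(k_1(t),k_2(t))$. The nonconstant analytic arc $\exp(2\pi ik(t))$ then lies in $\pi(E(b_1,b_2)\cap S^*)$. By analyticity, it is a Zariski dense subset of the closure of $\pi(Y)$ for one irreducible curve $Y\subseteq E(b_1,b_2)$ meeting $S^*$. Each of the pairs $k$ and $\exp(2\pi ik)$ generates a field of transcendence degree one. By Theorem~\ref{thm:ax}, some nontrivial integer combination $m_1k_1+m_2k_2$ is constant. Then $y^{m_1b_1+m_2b_2}$ is constant on $Y$, contrary to $(*)$.

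Theorem~\ref{thm:pw} with $\varepsilon=1/(2\kappa)$ now gives $D\ll D^{1/2}$. So $D$ is bounded, and Northcott's theorem completes the proof.
\end{proof}

\section{The tie locus}

We return to a model $\M$. An \textit{algebraic tie} is a triple $(u,p,q)$ in which $u\in\Delta_{n-1}^\circ$ is algebraic and $p\neq q$ are estimates of $u$. A rational subspace $R\subseteq\R^n$ \textit{explains} the tie if
$$
u\in R\qquad\text{and}\qquad\ell_v(p)=\ell_v(q)\ \text{ for all }v\in R.
$$
For instance, if $q$ is $p$ with its first two coordinates exchanged, then the hyperplane $v_1=v_2$ explains the tie. By \eqref{eq:gibbs}, an explaining subspace never contains $p$, so it is proper.

\begin{theorem}\label{thm:ties}
Let $\M\subseteq\Delta_{n-1}$ be a model. Each of the following sets of algebraic ties $(u,p,q)$ is explained by finitely many rational subspaces:
\begin{enumerate}
\item[(a)] those with $u$ in a fixed rational subspace of dimension at most three;
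\item[(b)] all of them, if $\M$ is an irreducible curve;
\item[(c)] those with $p$ equal to a fixed algebraic point, if $\dim\M\leq1$.
\end{enumerate}
In particular, if $n=3$ or $\M$ is an irreducible curve, then the positive algebraic data with more than one estimate lie on finitely many rational hyperplanes.
\end{theorem}

Baker's theorem \cite[Theorem~2.1]{baker} takes the place of the Gelfond--Schneider theorem in \cite{alexandr}. It states that logarithms of algebraic numbers that are linearly independent over $\Q$ remain so over $\overline\Q$.

\begin{lemma}\label{lem:baker}
If $x\in\R^n_{>0}$ and $u\in\R^n$ are algebraic and $u\cdot\log x=0$, then $u\in\Lambda(x)_\R$.
\end{lemma}

\begin{proof}
Choose a basis $\lambda_1,\ldots,\lambda_r$ of the $\Q$-span of the $\log x_i$ from among these numbers, and write $\log x=\sum_j\lambda_ja_j$ with $a_j\in\Q^n$. Baker's theorem gives $u\cdot a_j=0$ for all $j$. These equations define a rational subspace whose integer points form $\Lambda(x)$.
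\end{proof}

The lemma attaches a rational subspace to each tie with algebraic estimates. To make do with finitely many, we use criticality. A \textit{critical family in $\R^n$} consists of a semialgebraic set $Z$ and maps
$$
x:Z\to\R^n_{>0},\qquad u:Z\to\R^n\setminus\{0\},
$$
given by rational functions without poles on $Z$, all defined over $\Ralg$, such that
\begin{equation}\label{eq:critical}
u\cdot d\log x=0\qquad\text{along every smooth arc in }Z.
\end{equation}
A point $z\in Z$ is \textit{special} if it is algebraic and $u(z)\cdot\log x(z)=0$. A rational subspace \textit{explains} $z$ if it contains $u(z)$ and is orthogonal to $\log x(z)$. The curve through the points \eqref{eq:euler} has the form $u\cdot\log x=0$, with $u=(\alpha,\beta,1)$ and $x=(\alpha,\beta^{-1},1)$, but \eqref{eq:critical} fails for it.

Suppose that $u(Z)$ lies in the span of independent vectors $b_1,\ldots,b_k\in\Z^n$. Write $u=\sum_ju'_jb_j$ and $x'=(x^{b_1},\ldots,x^{b_k})$. Then $(Z,x',u')$ is a critical family in $\R^k$ with the same special points, which we call the \textit{restriction}. The map $v'\mapsto\sum_jv'_jb_j$ sends explaining subspaces for the restriction to explaining subspaces for the original family.

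\begin{lemma}\label{lem:step}
Let $(Z,x,u)$ be a critical family with $Z$ a connected Nash manifold, and let $S$ be the Zariski closure of $x(Z)$ in $(\C^*)^n$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\dim S\leq1$;
\item[(ii)] $\dim S=2$, and any two monomials whose exponents are linearly independent modulo $\Lambda(S)$ are algebraically independent on $S$.
\end{enumerate}
Then $\Lambda(S)_\R$ explains all special points outside a semialgebraic set $Z'\subset Z$ of smaller dimension, defined over $\Ralg$.
\end{lemma}

\begin{proof}
The variety $S$ is irreducible and defined over $\Ralg$, and its dimension is the generic rank of $dx$. Since $\log x$ is orthogonal to $\Lambda(S)$, we only need to show that $u(z)\in\Lambda(S)_\R$. If $S$ is a point, this is Lemma~\ref{lem:baker}.

Otherwise, note that $\Z^n/\Lambda(S)$ is torsion-free, because positive points are Zariski dense in $S$. Choose a basis $b_1,\ldots,b_n$ of $\Z^n$ whose last $n-m$ vectors form a basis of $\Lambda(S)$. Put $\bar x=(x^{b_1},\ldots,x^{b_m})$, and let $\bar u$ consist of the first $m$ coordinates of $u$ in this basis. The Zariski closure $\bar S$ of $\bar x(Z)$ is isomorphic to $S$, and is a curve with $\Lambda(\bar S)=0$ or a nondegenerate surface. By Theorem~\ref{thm:tangency}, its tangencies and singular points lie in a proper closed subset $S'$ defined over $\overline\Q$.

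Let $Z'$ be the set where $\bar x\in S'$ or $d\bar x$ has rank less than $\dim S$. It is semialgebraic over $\Ralg$ and is a proper analytic subset of $Z$, so it has smaller dimension. Let $z\notin Z'$ be special. The image of $d\bar x$ at $z$ spans the tangent space of $\bar S$, so \eqref{eq:critical} gives $\bar u(z)\in\log N_{\bar x(z)}\bar S$. Also $\bar u(z)\cdot\log\bar x(z)=0$, so $\bar u(z)\in\Lambda(\bar x(z))_\R$ by Lemma~\ref{lem:baker}. Since $\bar x(z)$ is not a tangency, $\bar u(z)=0$, as required.
\end{proof}

\begin{lemma}\label{lem:families}
The special points of a critical family in $\R^n$ are explained by finitely many rational subspaces in each of the following cases:
\begin{enumerate}
\item[(a)] $n\leq3$;
\item[(b)] $x(Z)\subseteq\{q/p:p,q\in C\}$ for an irreducible curve $C\subseteq(\C^*)^n$;
\item[(c)] $\dim x(Z)\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$ and, for fixed $n$, on $\dim Z$. Each hypothesis passes to subsets of $Z$, so we may assume that $Z$ is a connected Nash manifold. Let $S$ be as in Lemma~\ref{lem:step}. Whenever that lemma applies, we finish by applying the induction hypothesis to $Z'$. This settles (c), and the other two cases when $\dim S\leq1$.

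In case (b), suppose that $\dim S=2$. Then $S$ is the closure of $\{q/p:p,q\in C\}$, and $\Lambda(S)$ consists of the exponents of the monomials that are constant on $C$. We check condition (ii). Let $b_1,b_2$ be independent modulo $\Lambda(S)$. On $C$, write $d\log y^{b_1}=\omega$ and $d\log y^{b_2}=g\omega$, where $\omega\neq0$ and $g$ is a rational function. On $C\times C$ we have
$$
d\log(q/p)^{b_1}\wedge d\log(q/p)^{b_2}=\bigl(g(p)-g(q)\bigr)\,\omega(p)\wedge\omega(q).
$$
If the two monomials were algebraically dependent on $S$, then $g$ would be constant. The residues of $\omega$ and $g\omega$ are integers, and those of $\omega$ are not all zero, so $g$ would be rational. A nonzero multiple of $b_2-gb_1$ would then lie in $\Lambda(S)$, a contradiction. Hence Lemma~\ref{lem:step} applies.

In case (a), condition \eqref{eq:critical} and $u\neq0$ give $\dim S<n$. So Lemma~\ref{lem:step} applies unless $n=3$, $\dim S=2$, and $y^{b_1},y^{b_2}$ are algebraically dependent on $S$ for some independent $b_1,b_2\in\Z^3$. In that situation the real forms $b_1\cdot d\log x$ and $b_2\cdot d\log x$ are linearly dependent at each point of $Z$. Thus a nonzero vector of $\R b_1+\R b_2$ is orthogonal to the image of $d\log x$. On a dense subset of $Z$ this image is a plane, whose orthogonal complement is spanned by $u$. By continuity, $u(Z)\subseteq\R b_1+\R b_2$. The restriction is a critical family in $\R^2$, and the induction on $n$ applies.
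\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Partition $\M^\circ$ into finitely many Nash manifolds $M_i$ defined over $\Ralg$. In case (c), let the fixed point be one of them. An estimate of positive data $u$ is a critical point of $\ell_u$ on the manifold $M_i$ that contains it. Let $Z_{ij}$ be the set of
$$
(u,p,q)\in\Delta_{n-1}^\circ\times M_i\times M_j
$$
such that $p$ is critical for $\ell_u$ on $M_i$ and $q$ is critical for $\ell_u$ on $M_j$. This set is semialgebraic over $\Ralg$, since the gradient of $\ell_u$ is rational. Along an arc in $Z_{ij}$, both $u\cdot d\log p$ and $u\cdot d\log q$ vanish. So $Z_{ij}$ is a critical family with $x=q/p$.

In case (a), impose the condition that $u$ lies in the given subspace, and pass to the restriction. In case (c), keep only the families in which $M_i$ is the fixed point. In all three cases, the corresponding part of Lemma~\ref{lem:families} gives finitely many rational subspaces that explain the ties under consideration for which $p$ and $q$ are algebraic.

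Finally, let $(u,p,q)$ be any tie under consideration. Since $u$ is algebraic, the critical set of $\ell_u$ on each $M_i$ is a finite union of connected Nash manifolds defined over $\Ralg$. On each of these, $\ell_u$ is constant and algebraic points are dense. Hence $(p,q)$ is a limit of pairs of algebraic estimates of $u$ from the same $M_i\times M_j$. One of our finitely many subspaces explains a subsequence of these ties, and by continuity it explains $(u,p,q)$.
\end{proof}

\section{The boundary}

We now deduce the statements about cells. The point $p$ in the next theorem may be singular.

\begin{theorem}\label{thm:boundary}
Let $\M$ be a model and let $p\in\M^\circ$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Vor(p)$ lies in an affine plane defined over $\Q$;
\item[(b)] $\M$ is an irreducible curve;
\item[(c)] $\dim\M\leq1$ and $p$ is algebraic.
\end{enumerate}
Then the algebraic points of $\partial\Vor(p)$ lie in a proper algebraic subset of the affine span of the cell. If the cell is two-dimensional, then each transcendental branch of its boundary contains only finitely many algebraic points.
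\end{theorem}

Hypothesis (a) always holds in the triangle. There we can also treat the cells at all smooth points at once.

\begin{theorem}\label{thm:endpoints}
Let the model $\M$ be the intersection of $\Delta_2$ with an algebraic curve, possibly reducible. There is a finite union of points and rational lines that contains every algebraic endpoint of $\Vor(p)$, for every smooth point $p\in\M^\circ$.
\end{theorem}

A boundary point need not be a tie, so both proofs require a lemma. Let $\Pi$ be the affine span of $\Vor(p)$. Let $G$ be the set of $v\in\Pi$ for which there is $\delta>0$ with
\begin{equation}\label{eq:growth}
\ell_v(q)-\ell_v(p)\leq-\delta\|q-p\|^2\qquad\text{for all }q\in\M\text{ with }\|q-p\|<\delta.
\end{equation}

\begin{lemma}\label{lem:local}
For any model and any $p\in\M^\circ$, the set $G$ is semialgebraic. If $u\in\partial\Vor(p)$ is positive and has a unique estimate, then $u$ lies on the boundary of $G$ in $\Pi$.
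\end{lemma}

\begin{proof}
Replacing the left side of \eqref{eq:growth} by its Taylor polynomial of degree two in $q-p$ does not change $G$. Hence $G$ is semialgebraic. For $v=p$ this polynomial equals $-\frac12\sum_i(q_i-p_i)^2/p_i$ on the simplex, so $p\in G$.

The cell is closed in $\Delta_{n-1}^\circ$, so the estimate of $u$ is $p$. It follows that $(1-\varepsilon)u+\varepsilon p\in G$ for $0<\varepsilon\leq1$, and $u$ lies in the closure of $G$.

Suppose that $u$ is interior to $G$. Choose a simplex with vertices in $G$ that is a neighborhood of $u$ in $\Pi$. By linearity in $v$, a single $\delta$ works in \eqref{eq:growth} on the whole simplex. The likelihood $\prod_iq_i^{v_i}$ is continuous on $\Delta_{n-1}^\circ\times\M$, and $\M$ is compact. Since $p$ is the only estimate of $u$, all estimates of nearby data $v$ lie within distance $\delta$ of $p$. For $v\in\Pi$ they equal $p$, by \eqref{eq:growth}. Then $u$ is interior to the cell, a contradiction.
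\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Let $u$ be an algebraic boundary point. If $u$ is not positive, it lies on a coordinate hyperplane. If it is positive and has a second estimate $q$, then $(u,p,q)$ is explained by one of the finitely many subspaces from Theorem~\ref{thm:ties}. Neither kind of subspace contains $p$, so neither contains $\Pi$. In the remaining case, $u$ lies on the boundary of $G$, a semialgebraic set of dimension less than $\dim\Pi$. So all algebraic boundary points lie in one proper algebraic subset $V\subset\Pi$.

If the cell is two-dimensional, its boundary is a definable topological circle. It meets $V$ in finitely many points and arcs. A branch is a connected subset of this circle, so a branch with infinitely many points on $V$ shares an arc with $V$. By analyticity it then lies in $V$, and is not transcendental.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoints}]
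The sides of the triangle are rational lines, and Theorem~\ref{thm:ties} covers the ties. It remains to show that only finitely many positive endpoints $u$ have a unique estimate.

Let $u$ be such an endpoint, with estimate $p$. Take a regular parametrization $p(t)$ of $\M$ near $p$, and put $\gamma=\log p(t)$. Every $v\in\Pi$ satisfies $v\cdot\gamma'=0$ at $p$, so $G$ is the open subset of $\Pi$ where $v\cdot\gamma''<0$. Lemma~\ref{lem:local} gives $u\cdot\gamma''=0$. Since $p$ is a maximizer, the third derivative vanishes too:
$$
u\cdot\gamma'=u\cdot\gamma''=u\cdot\gamma'''=0.
$$
The vectors $\gamma'$ and $\gamma''$ are independent, because $\gamma'\neq0$, $p\cdot\gamma'=0$, and $p\cdot\gamma''=-\sum_i(p_i')^2/p_i<0$. Hence $p$ determines $u$, and $\det(\gamma',\gamma'',\gamma''')=0$ at $p$.

Apart from finitely many points, $\M^\circ$ is covered by finitely many regular Nash arcs. On each, the determinant is a Nash function. Either it has finitely many zeros, or it vanishes identically. In the second case the plane spanned by $\gamma'$ and $\gamma''$ is constant along the arc, so the arc contributes at most one point $u$.
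\end{proof}

\section{Examples}

\noindent\textit{The two models of \cite{alexandr}.}
Let $\M\subset\Delta_2$ be the union of the lines $p_2=\frac13$ and $p_1=\frac13$. For $u$ proportional to $(\alpha,\beta,1)$, the maxima of $\ell_u+\log3$ on these lines are $u_3K(\alpha)$ and $u_3K(\beta)$, where
$$
K(r)=r\log\frac{2r}{r+1}+\log\frac2{r+1}.
$$
The function $K$ falls from $\log2$ to $0$ on $(0,1]$ and then increases without bound. Define $\alpha_0>1$ by $K(\alpha_0)=\log2$. Each $\alpha\in(1,\alpha_0)$ determines a point of the first line, whose cell is the segment $\beta(\alpha)\leq\beta\leq\alpha$. Here $\beta(\alpha)\in(0,1)$ solves $K(\beta)=K(\alpha)$.

The upper endpoints lie on the rational line $u_1=u_2$, so lines are needed in Theorem~\ref{thm:endpoints}. The lower endpoints form a definable analytic arc of ties. Since $K''(1)>0$, a line containing this arc would have to be $\alpha+\beta=2$. That would force $\alpha_0=2$, whereas $K(2)=\log(32/27)$. Hence the arc meets each line in a finite set. By Theorem~\ref{thm:ties}, \textit{the number $\beta(\alpha)$ is transcendental for all but finitely many algebraic $\alpha\in(1,\alpha_0)$}. Alexandr's first theorem says that $\alpha=2$ is not an exception.

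For the cuspidal cubic, Theorem~\ref{thm:boundary} shows that all but finitely many points of the transcendental branch constructed in \cite{alexandr} are transcendental.

\medskip
\noindent\textit{A mixture model.}
Hypothesis (a) of Theorem~\ref{thm:boundary} holds at each smooth positive rational point of an algebraic model of codimension two defined over $\Q$, since the log-normal space is then rational of dimension three. This covers the cell of the mixture of two binomial distributions in $\Delta_5$ that is computed numerically in \cite[Section~4]{ah}.

\medskip
\noindent\textit{An exceptional point.}
Let $\M\subset\Delta_2$ be the union of the line $p_1=p_2$ and the point $p=(\frac23,\frac16,\frac16)$. With $s=u_1+u_2$, the boundary of $\Vor(p)$ in the open triangle is given by
$$
u_1\log4=\log6+s\log(s/2)+(1-s)\log(1-s).
$$
The derivative of the right side is $\log\frac{s}{2(1-s)}$, which is not an algebraic function, so this curve is transcendental. It passes through $(\frac12,\frac16,\frac13)$: for the counts $(3,1,2)$, both $p$ and the uniform distribution have likelihood $3^{-6}$. Thus the finite set in Theorem~\ref{thm:boundary} can be nonempty, and can contain count data.

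\medskip
We do not know whether the algebraic ties of every model are explained by finitely many rational subspaces. For $n\geq4$, our method would need a version of Theorem~\ref{thm:tangency} for degenerate surfaces and for varieties of higher dimension.

\end{document}
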